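# A Game That Is Pathological for Every Feasible Evaluation Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In some games, searching deeper makes decisions worse. The known examples of this "pathology" either treat the errors of the evaluation function as random or fix a particular evaluation function. They leave open the possibility that a better function, or a better way of backing up its values, would always remove the trouble.

This paper shows, with no unproved assumption, that *pathology can be a property of the game itself*. For each $\varepsilon>0$ we construct a game with a size parameter $n$, polynomial-time rules, and endgames that may be exponentially long. A simple evaluation function is right on all but a fraction $\varepsilon$ of the nodes on each of the first $n$ levels. Yet with every deterministic polynomial-time evaluation function whose values have at most $n$ bits, minimax search to depth $d\le n$ chooses the correct one of two moves with probability $1/2+O(\varepsilon^{-1/2}0.97^d)+o(1)$ as $n\to\infty$. If the function has a fixed finite range, the same holds for every backup rule that passes up at most $n$ bits per node.

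Two further results concern polynomial-size circuits. Games of polynomial length can be pathological in this way, at infinitely many sizes, if and only if PSPACE has no polynomial-size circuits. There are games that defeat every polynomial-size procedure given the entire search frontier, at depths $O(\log n)$, if and only if one-way functions exist.

## INTRODUCTION

A game playing program looks ahead some number of moves, evaluates the positions it reaches, and backs up the values to choose a move. Nau [19, 21] and Beal [6] discovered that the quality of this choice can fall as the depth grows. Nau's simplest example is a binary tree called $T(1,1)$, on which the probability of correct decision tends to $1/2$.

Nau's theorem concerns an evaluation function drawn at random. He explains in [19] why he did not seek a statement about all evaluation functions: nearly any such statement can be defeated by adjusting a function's accuracy deep in the tree. Later theory has largely kept the random errors. This includes Pearl's analysis [25] and Althöfer's study of more general backup schemes [3]; see [23] for a survey and [24] for Monte Carlo tree search.

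Pathology has also been observed with a real evaluation function, in a board splitting game [20]. In experiments, however, it went away when the backup rule was changed [22], and again when the evaluation function was taught to recognize certain forced wins [1]. One might therefore suspect that pathology always comes from an unrealistic error model or a poorly designed program.

The main result of this paper is that *there is a game in which shallow search works, but deep minimax search fails with every feasible evaluation function*. For functions of fixed finite range, as in Nau's model, changing the backup rule does not help either. The terms "feasible" and "backup rule" are defined in the next section. Nothing is assumed about how the errors are distributed. The function may be designed with full knowledge of the rules and of the search depth, and may run searches of its own. Nau's obstacle is avoided because the functions that would defeat the statement cannot feasibly be computed. We know of no earlier pathology theorem that covers all feasible evaluation functions.

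The proof borrows several tools. The test in Lemma 3 adapts the long code tests of Håstad [11] and of Håstad and Khot [13], who use a product of two queried bits to obtain perfect completeness. Random bits are reused as in Impagliazzo, Nisan, and Wigderson [16]. Theorem 3 uses the tree of seeds of [10] and the bit commitment of [18]. Bodwin and Grossman [8] have studied a related difficulty, that of finding a winning move in a position known to be won.

## A MATHEMATICAL MODEL

A *game* is a family indexed by a size $n$. Its positions are strings of length polynomial in $n$. Max and Min move alternately, Max first, and every play ends in a win for one of them. Polynomial-time algorithms list the moves from a position in order and name the winner at a terminal position. The game is *short* if every play has length polynomial in $n$. A position is *won* if the player to move has a forced win, and *lost* otherwise. A move is *correct* if it leads to a lost position.

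The starting position is computed in polynomial time from a uniformly random string, the *deal*. A *node* on level $t$ is a deal followed by $t$ moves. Probabilities of correct decision are taken over the deal and any random choice of move.

We call a game *$\varepsilon$-predictable* if the following hold for all large $n$.

1. Each position has at most two moves, and no play ends before level $n$.
2. With probability $1-o(1)$, the starting position has one correct and one incorrect move.
3. Some polynomial-time function $f_0$ correctly tells who has the forced win for at least a fraction $1-\varepsilon$ of the nodes on each of the levels $0,\dots,n$.

In such a game, depth $d$ minimax search with $f_0$ is correct with probability at least $1-2^d\varepsilon-o(1)$.

An *evaluation function* maps positions to integers in $[0,2^n)$. It is *feasible* at size $n$ if a deterministic program of at most $n$ bits computes it in at most $2^n$ steps on a fixed universal machine. Every polynomial-time evaluation function is feasible for all large $n$, even if it is also told the search depth.

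A *depth $d$ search* evaluates the nodes at depth $d$. A *backup rule* then gives each higher node an integer in $[0,2^n)$, as a function of the ordered list of its children's values. This function may depend on $n$, on $d$, and on the path from the root of the search, but not on the position. It need not be efficiently computable. The move is chosen, possibly at random, from the values of the root's children. Minimaxing with random tie breaking is one such rule. When $d$ and the range of the evaluation function are fixed and $n$ is large, a rule can pass all the tip values to the root, so every way of combining them is allowed.

For distributions $W$ and $L$ on a finite set, $\|W-L\|$ denotes total variation distance, and $Z(W,L)=\sum_x\sqrt{W(x)L(x)}$. We use the standard inequalities

$$1-Z\le\|W-L\|\le\sqrt{2(1-Z)}.$$

Sums of bits and of bit strings are taken modulo 2.

## A PATHOLOGICAL GAME

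**THEOREM 1.** For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-predictable game with the following property. For every $K\ge2$ there is a sequence $\zeta_n\to0$ such that

$$\left|\Pr[\text{correct decision}\mid\text{depth }d\text{ search}]-\tfrac12\right|\le200\,\varepsilon^{-1/2}(0.97)^d+\zeta_n \tag{1}$$

for all $1\le d\le n$ and all feasible evaluation functions $f$, in each of these cases:

(i) $f$ takes values in $\{0,\dots,K-1\}$, and the backup rule is arbitrary;

(ii) the backup rule is minimaxing.

Thus pathology sets in at depth $O(\log(1/\varepsilon))$, independently of $n$. By the bound for $f_0$ above, this order cannot be improved.

The idea is as follows. In $T(1,1)$, a won node has one won child and one lost child, and a lost node has two won children. Most of our game looks like $T(1,1)$, with the true value written on each position. Occasionally a position starts a dispute about six claims. The outcome of the dispute is known beforehand, but the individual claims are hard to decide, and the positions after the dispute remember only one claim each. We shall show that no feasible function of small range can describe the six claims separately so that the outcome can be recovered. The rest of the tree then magnifies this small loss of information.

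We begin with the magnification. Suppose that what is seen below a won or lost node has distribution $W$ or $L$, independently for different nodes. If children are listed in random order, the distributions one level higher in $T(1,1)$ are

$$W'=\tfrac12(L\otimes W+W\otimes L),\qquad L'=W\otimes W. \tag{2}$$

**LEMMA 1.** If $Z(W,L)=Z_0>0$, then after $m$ applications of (2) the two distributions are at distance at most $2Z_0^{-1/2}(0.97)^m$.

*Proof.* Let $Z,Z',Z''$ be three successive values. Let $X=(L/W)^{1/4}$, a random variable under $W$, and let $v$ be its variance. Define $v'$ in the same way from $W',L'$. With $X_1,X_2$ independent copies of $X$,

$$Z=\mathbb E\,\frac{X_1^2+X_2^2}{2},\qquad Z'=\mathbb E\sqrt{\frac{X_1^4+X_2^4}{2}}.$$

For $a,b\ge0$, not both zero,

$$\sqrt{\frac{a^2+b^2}{2}}-\frac{a+b}{2}\ge\frac{(a-b)^2}{5(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}{5}.$$

Hence $Z'-Z\ge2v/5$, and likewise $Z''-Z'\ge2v'/5$.

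The vector $(W'L')^{1/4}$ has squared Euclidean length $Z'$. Its squared distance from the line through $\sqrt{W'}$ is $v'$. Its squared distance from the line through $\sqrt{L'}$ is the variance of $((X_1^4+X_2^4)/2)^{1/4}$. This is at most $2v$, since that expression is a 1-Lipschitz function of $(X_1,X_2)$. The angle between the two lines has cosine $Z'$. The triangle inequality for sines therefore gives

$$\sqrt{1-Z'^2}\le\sqrt{v'/Z'}+\sqrt{2v/Z'},$$

so $Z'(1-Z'^2)\le3(v+v')$. Since $Z\le Z'\le Z''$, it follows that $Z''-Z\ge\frac2{15}Z(1-Z'')$, or

$$\frac{1-Z''}{Z''}\le\frac{15}{17}\cdot\frac{1-Z}{Z}.$$

After $m$ steps, $1-Z\le(15/17)^{\lfloor m/2\rfloor}/Z_0$. The result follows because $(15/17)^{1/4}<0.97$. ∎

## HIDING A KNOWN VALUE

Let $\mathcal C$ be PSPACE or EXP. We use the following published results.

**F1** [9]. Membership in a language in EXP reduces in polynomial time to the question of whether a position is won, in a game with at most two moves per position. For a language in PSPACE, the game can be taken to be short.

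**F2** ([27] for PSPACE, [5] for EXP). Every language in $\mathcal C$ has a randomized polynomial-time verifier that reads bits of an exponentially long table, at addresses determined by its input and coins. For a member, it always accepts a certain table whose entries are computable in $\mathcal C$. For a nonmember, it accepts each table with probability at most $1/2$. (For PSPACE, the table lists the honest prover's reply to each sequence of public coins.)

**F3** [26, 14]. Suppose two noncommunicating provers, whose answers total $s$ bits, can pass a one-round test with probability at most $1-\delta$. Then they can pass $k$ independent copies at once with probability at most $(1-\delta^3/6000)^{k/s}$.

**F4** [7]. For each constant $\delta>0$ there is a polynomial-time *proximity verifier*. Given a circuit, it reads a constant number of bits from an input $x$ and a proof of polynomial length, at addresses determined by the circuit and its coins. If $x$ satisfies the circuit, some proof is always accepted. If $x$ differs from every satisfying input in at least a fraction $\delta$ of its bits, every proof is rejected with probability at least $1/2$.

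**F5** [2]. For $s$ polynomial in $n$ and $n$ large, there is a polynomial-time map $S:\{0,1\}^{8n}\to\{0,1\}^s$ such that every nonempty parity of its output has bias at most $2^{-3n}$. By Fourier expansion, for independent uniform $u,e$ and any sets $A,B$,

$$\big|\Pr[u\in A,\ u+S(e)\in B]-\Pr[u\in A]\Pr[u\in B]\big|\le2^{-3n}\sqrt{\Pr[u\in A]\Pr[u\in B]}. \tag{3}$$

Fix a Boolean function $h$ in $\mathcal C$. The next lemma is a form of the PCP theorem [4]. We include the standard composition argument because we need the honest table to be computable in $\mathcal C$. A *check* consists of a list of addresses and a set of permitted assignments to them.

**LEMMA 2.** There are a constant $q$, tables $\pi_y$ with addresses of polynomial length, and a polynomial-time algorithm that turns $y$ and a random string into a check on $q$ addresses, one of which is 0, such that:

(a) $\pi_y(a)$ is computable from $(y,a)$ in $\mathcal C$, and $\pi_y(0)=h(y)$;

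(b) $\pi_y$ passes every check for $y$;

(c) every table $\tau$ with $\tau(0)\ne h(y)$ fails with probability at least $1/8$.

*Proof.* For each bit $b$, apply F2 to the statement $h(y)=b$. Say the verifier reads $m$ bits, where $m$ is a power of 2. Give one prover its coins and ask for all $m$ bits. Give a second prover one of the $m$ addresses at random. Accept if the verifier accepts and the provers agree. A false statement passes with probability at most $1-1/(2m)$. By F3, polynomially many parallel repetitions reduce this to $1/2$.

Pad all answers to the same length, and encode them with an explicit linear code of constant relative distance $4\delta$ [17]. The part of the table belonging to $b$ holds the encoded answer to every question. For each choice of coins, it also holds a proof, as in F4, that the two relevant blocks encode accepted answers. If $h(y)=b$, use the honest answers and the first proof that is always accepted. That proof can be found in polynomial space from the answers. If $h(y)\ne b$, fill this part with zeros.

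Now suppose $h(y)\ne b$ and the table is arbitrary. Decoding each block to a nearest codeword defines two provers, who fail with probability at least $1/2$. When they fail, the pair of blocks is at relative distance at least $\delta$ from every accepted pair. So the proximity verifier rejects with overall probability at least $1/4$.

A check chooses $b$ at random. It is passed if the bit at address 0 differs from $b$, or if the verifier for $b$ accepts. ∎

We may take $q$ to be a power of 2. For large $n$, let $k$ be the largest power of 2 with $2^{qk^2}\le n$. Choose $y_1,\dots,y_k\in\{0,1\}^n$ independently and uniformly. For each $i$, choose $k$ independent checks for $y_i$. From the $j$th of these choose a random address $a_{ij}$. Let $U$ list the $y_i$ and the coins of all the checks. Let $V$ list the $y_i$ and the $a_{ij}$.

An *answer to $U$* assigns a bit to each pair $(i,a)$ such that $a$ occurs in a check for $y_i$, in such a way that all the checks are passed. An *answer to $V$* assigns a bit to each pair $(i,a_{ij})$ and each pair $(i,0)$. There are at most $n$ answers of either kind. An answer $w$ to $U$ restricts to an answer $w|_V$. The tables $\pi_{y_i}$ give the *honest* answers $w^*$ and $v^*=w^*|_V$.

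There are three kinds of *claim*:

- $(U,F)$, where $F$ is a Boolean function on the answers to $U$. It is true if $F(w^*)=1$.
- $(V,B)$, where $B$ is a Boolean function on the answers to $V$. It is true if $B(v^*)=1$.
- $(y,p)$, where $p$ is a bit. It is true if $h(y)+p=1$.

Claims have polynomial length, and their truth is decidable in $\mathcal C$. The negation $\neg c$ of a claim is obtained by adding 1 to its second component.

To *split* a bit $b$, choose $U,V$ as above, independent uniform functions $F,G,G'$ on the answers to $U$, a uniform function $B$ on the answers to $V$, and a uniform index $i\le k$. Put

$$F'(w)=F(w)+G(w)G'(w)+B(w|_V)+w(i,0)+b.$$

The resulting claims $c_1,\dots,c_6$ are

$$(U,F),\quad(U,F'),\quad(U,G),\quad(U,G'),\quad(V,B),\quad(y_i,0).$$

Splitting takes polynomial time. The truth values of the six claims always satisfy

$$x_1+x_2+x_3x_4+x_5+x_6=b. \tag{4}$$

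Call $\varphi:\{0,1\}^n\to\{0,1\}$ *uncorrelated* if $|\mathbb E_y\,\varphi(y)(-1)^{h(y)}|\le1/n$.

**LEMMA 3.** There is a sequence $\xi_n\to0$, depending only on $q$, with the following property. Let $g$ map claims into a set of size $M$. Suppose that for each value $\mu$, the indicator of $g(y,0)=\mu$ is an uncorrelated function of $y$. Then the distributions of $(g(c_1),\dots,g(c_6))$ for $b=0$ and $b=1$ are at distance at most $M^6\xi_n$.

No restriction is placed on how $g$ treats claims of the first two kinds.

*Proof.* Call an answer $v$ to $V$ *false* if $v(i,0)\ne h(y_i)$ for some $i$. Let $\sigma$ be the largest probability with which two provers, given $U$ and $V$ respectively, can produce answers $w,v$ with $w|_V=v$ and $v$ false.

Consider first a fixed $y$, a single check, and a random address $a$ of that check. The first prover gives a permitted assignment. The second gives bits for addresses 0 and $a$. They pass if they agree and the bit at 0 is wrong. Put $\tau(0)=1-h(y)$, and let the second prover's replies define $\tau(a)$ for $a\ne0$. With probability at least $1/8$, $\tau$ fails the check. A permitted assignment with the wrong bit at 0 must then differ from $\tau$ at another address. So the provers pass with probability at most $1-1/(8q)$.

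For each $i$, fix the $y$'s and the questions belonging to the other indices, and apply F3 to the $k$ checks for $y_i$. Summing over $i$ gives $\sigma\le k2^{-\gamma k}$, where $\gamma>0$ depends only on $q$.

Now fix a six-tuple of values of $g$, and let $\varphi_1,\dots,\varphi_6$ be the corresponding indicators. For a set $\alpha$ of answers, put $\chi_\alpha(F)=(-1)^{\sum_{w\in\alpha}F(w)}$. With $U,V$ fixed, expand $\varphi_1,\varphi_2,\varphi_5$ in these characters. For a set $\alpha$ of answers to $U$, let $\beta=\beta(\alpha)$ be the set of answers to $V$ having an odd number of extensions in $\alpha$. Put

$$\rho(\alpha)=\mathbb E\,[\varphi_3(G)\varphi_4(G')\chi_\alpha(GG')].$$

Once $G$ and $G'$ are fixed outside $\alpha$, this is a normalized bilinear form in a Hadamard matrix of order $2^{|\alpha|}$. Hence $|\rho(\alpha)|\le2^{-|\alpha|/2}$.

Averaging over $F$ forces the same character to be taken from $\varphi_1$ and $\varphi_2$. Changing $b$ multiplies the term for $\alpha$ by $(-1)^{|\alpha|}$. Thus half the difference between the probabilities of our six-tuple under $b=0$ and $b=1$ is

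$$\mathbb E_{U,V}\sum_{|\alpha|\text{ odd}}\hat\varphi_1(\alpha)\hat\varphi_2(\alpha)\rho(\alpha)\hat\varphi_5(\beta)\cdot\frac1k\sum_{i=1}^k\varphi_6(y_i)(-1)^{\sum_{v\in\beta}v(i,0)}.$$

In every term $|\beta|$ is odd. If $\beta$ contains no false answer, the last factor equals $\frac1k\sum_i\varphi_6(y_i)(-1)^{h(y_i)}$, whatever $\alpha$ is. Its expected absolute value is at most $1/n+k^{-1/2}$. Since $\sum_\alpha|\hat\varphi_1(\alpha)\hat\varphi_2(\alpha)|\le1$, these terms contribute at most $1/n+k^{-1/2}$ in absolute value.

By the Cauchy–Schwarz inequality, the remaining terms contribute at most $\sqrt Q$, where

$$Q=\mathbb E_{U,V}\sum_{\alpha:\ \beta\text{ contains a false answer}}\hat\varphi_1(\alpha)^2\hat\varphi_5(\beta)^2\,2^{-|\alpha|}.$$

Let the first prover choose a set $\alpha$ with probability $\hat\varphi_1(\alpha)^2$ and answer with a random member. Let the second do the same with $\hat\varphi_5$. They answer arbitrarily if no nonempty set is chosen. If they choose $\alpha$ and $\beta(\alpha)$, and the latter contains a false answer, they succeed with probability at least $|\alpha|^{-2}\ge2^{-|\alpha|-1}$. Therefore $Q\le2\sigma$.

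Summing over the $M^6$ tuples proves the lemma, with $\xi_n=1/n+k^{-1/2}+\sqrt{2k2^{-\gamma k}}$. ∎

## THE GAME AND ITS ANALYSIS

Choose $\eta=2^{-\ell}$ with $\varepsilon/1024<\eta\le\varepsilon/512$. We define a game $\mathcal G(h,\varepsilon)$ for large $n$. The finitely many smaller sizes may be defined arbitrarily. Each position records its level $t$.

**Claim positions.** These have the form $(t,c)$, where $c$ is a claim. If $t<n$, the only move leads to $(t+1,\neg c)$. If $t\ge n$, an endgame begins which the player to move can win exactly when $c$ is true (F1). Thus $(t,c)$ is always won exactly when $c$ is true.

**Disputes.** A dispute about $c_1,\dots,c_6$ lasts 16 moves. The first player names bits $x_1,\dots,x_5$, with the opponent passing after each. The bit $x_6$ is then determined by (4) with right side 1. The opponent selects an index $j\le6$ by three binary moves, each preceded by a pass. Play continues at the claim position for $c_j$ if $x_j=1$, and for $\neg c_j$ otherwise. Everything else is forgotten.

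The first player can force a win exactly when he can name the true values. If the claims came from splitting $b$, this happens exactly when $b=1$. All disputes have the same shape, with 256 exits.

**Marked positions.** These have the form $(t,b,z)$, where $0\le t\le n$, the *mark* $b$ is a bit, and the *seed* $z$ has length $s_t$. Here $s_n$ is $\ell$ plus the number of coins needed for splitting, and $s_t=s_{t+1}+\ell+1+8n$.

- If $t=n$, the position is terminal, and is won exactly when $b=1$.
- If $0<t<n$ and $z$ begins with $\ell$ zeros, the position is *sealed*. It starts a dispute about the claims obtained by splitting $b$, with the next bits of $z$ as coins.
- Otherwise, write $z$ as $\ell$ bits followed by a bit $o$, a string $e$ of length $8n$, and a string $u$. The two moves lead to $(t+1,1-b,u)$ and $(t+1,1,u+S(e))$, in an order determined by $o$.

The starting position is $(0,1,z)$, where $z$ is the deal. By induction, a marked position is won exactly when its mark is 1. The rules run in polynomial time, and the game is short if $h$ is in PSPACE.

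Let $f_0$ read the mark when there is one. Let $N_t$ count the marked nodes on level $t$. Their seeds are uniformly distributed, so at most $\eta N_t$ are sealed and $N_{t+1}\ge\frac32N_t$ for $t<n$. The number of unmarked nodes on a level $t\le n$ is at most

$$256\,\eta\sum_{i<t}N_i\le512\,\eta N_t\le\varepsilon N_t.$$

So the game is $\varepsilon$-predictable. In fact, a depth 1 search with $f_0$ always makes the correct first move.

Call an evaluation function $f$ *blind* at size $n$ if, for every $t\le n$ and all intervals $I,J$, the indicator of

$$f(t,(y,0))\in I\quad\text{and}\quad f(t,(y,1))\in J \tag{5}$$

is an uncorrelated function of $y$.

**LEMMA 4.** In $\mathcal G(h,\varepsilon)$, the bound (1) holds in cases (i) and (ii) for all blind $f$ and all $1\le d\le n$, with $\zeta_n$ independent of $f$, $d$, and the backup rule.

*Proof.* We may assume that $n$ is large and $d\ge17$, since otherwise the bound can be made trivial.

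*Independent seeds.* Consider an idealized tree in which the two children of each unsealed marked node receive independent uniform seeds. Let $\Delta_m$ be the largest distance between the real and idealized distributions of the backed-up value of a marked node with a uniform seed, $m$ levels above the tips. Then $\Delta_0=0$.

Sealed nodes behave alike in both trees. At an unsealed node, condition on $o$. The children's values are functions of $u$ and $u+S(e)$, each with at most $2^n$ values. Summing (3) over pairs of values shows that their joint distribution is within $2^{-2n}$ of the product of its marginals. Hence $\Delta_{m+1}\le2\Delta_m+2^{-2n}$. The same step at the root shows that idealizing changes the probability of correct decision by at most $2^{d-2n}\le2^{-n}$. We work in the idealized tree from now on.

*Case (i).* The *view* of a node is the shape of its search subtree together with the values of $f$ at the tips. Its backed-up value depends only on its view and its path from the root. Let $W_m$ and $L_m$ be the distributions of the view of a marked node with a uniform seed, $m$ levels above the tips, for marks 1 and 0. For $1\le m<d$, in the notation of (2),

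$$W_m=(1-\eta)W'_{m-1}+\eta\,\Gamma^1_m,\qquad L_m=(1-\eta)L'_{m-1}+\eta\,\Gamma^0_m,$$

where $\Gamma^b_m$ is the distribution of the view of a sealed node with mark $b$.

If $m\ge16$, the view of a sealed node is a fixed function of the six pairs

$$g(c_j)=\big(f(d,c_j),\ f(d,\neg c_j)\big).$$

Since $f$ is blind, Lemma 3 gives $\|\Gamma^1_m-\Gamma^0_m\|\le\xi$, where $\xi=K^{12}\xi_n$. Put $D_m=\|W_m-L_m\|$. The map (2) does not increase distance, so

$$D_m\le(1-\eta)D_{m-1}+\eta\xi\le\max(D_{m-1},\xi)\qquad(m\ge16). \tag{6}$$

In particular $D_{16}\le1-\eta/2$, and therefore $Z(W_{16},L_{16})\ge\eta/2$.

Now replace $\Gamma^1$ by $\Gamma^0$ at every height above 16. By induction this changes each of $W_m,L_m$ by at most $2^m\xi$. The modified view can be generated in two stages. First apply (2) repeatedly, starting from $W_{16},L_{16}$. Then work down from the top, replacing each subtree of height above 16, with probability $\eta$, by an independent sample from the corresponding $\Gamma^0$. The second stage does not use the marks, so it cannot increase distance. By Lemma 1,

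$$D_m\le2(\eta/2)^{-1/2}(0.97)^{m-16}+2^{m+1}\xi.$$

Use this bound up to $m_0=\lfloor\frac12\log_2(1/\xi)\rfloor$, and use (6) beyond that point. Since $m_0\to\infty$ and $\eta>\varepsilon/1024$, we obtain, uniformly in $d\le n$,

$$D_{d-1}\le200\,\varepsilon^{-1/2}(0.97)^d+o(1). \tag{7}$$

The views of the root's children have distribution $L_{d-1}\otimes W_{d-1}$ or $W_{d-1}\otimes L_{d-1}$, according to which move is correct. The two cases are equally likely and are at distance at most $2D_{d-1}$. So every rule is correct with probability within $D_{d-1}$ of $1/2$.

*Case (ii).* For each threshold $\theta$, the indicator of $f>\theta$ is a blind evaluation function with two values. Minimaxing commutes with taking this indicator. Let $X$ and $Y$ be the minimax values of the correct and incorrect moves. By (7) with $K=2$, their distribution functions differ everywhere by at most the right side of (7). Since $X$ and $Y$ are independent, $\Pr[X>Y]+\frac12\Pr[X=Y]$ differs by at most that amount from its value when $X$ is distributed as $Y$. That value is $1/2$. ∎

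*Proof of Theorem 1.* We construct $h$ in EXP for which every feasible function is blind. List the programs of at most $n^2$ bits. Run each for $2^{n^2}$ steps on every $y\in\{0,1\}^n$, counting any outcome other than the output 1 as 0.

If $h$ is chosen at random on $\{0,1\}^n$, a given listed function fails to be uncorrelated with probability at most $2\exp(-2^n/(2n^2))$, by Hoeffding's inequality. For large $n$, the expected number of failures is below 1. Fix the values of $h$ one at a time without increasing this conditional expectation. It is a sum of binomial tail probabilities and can be computed exactly. This produces, in time $2^{O(n^2)}$, a function $h$ with no failures.

If $f$ is feasible, the indicator of (5) has a program of $O(n)$ bits running in time $2^{O(n)}$. For large $n$ it is on the list. So $f$ is blind, and Lemma 4 applies. ∎

The first move plays no special role in this proof. The same bound holds at a uniformly chosen unsealed node with mark 1 on any level $t\le n-d$.

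## MORE GENERAL RESULTS

The endgames in Theorem 1 may be exponentially long. One may also want to allow evaluation functions with polynomially many trained parameters, which are modeled by circuits of polynomial size. For short games and such functions, some hardness assumption is plainly needed. The weakest possible one is enough.

**THEOREM 2.** The following are equivalent.

(a) Some language in PSPACE has no polynomial-size circuits.

(b) For every $\varepsilon\in(0,1)$ there is a short $\varepsilon$-predictable game with the following property. For every $K\ge2$ there is a sequence $\zeta_n\to0$ such that, for every polynomial $p$, there are infinitely many $n$ at which (1) holds in cases (i) and (ii), for all $1\le d\le n$ and all $f$ computed by circuits of size $p(n)$.

*Proof.* Assume (a). The reduction from worst-case to average-case hardness [28, 29] gives a function $h$ in PSPACE with this property: for every polynomial $p'$, there are infinitely many $n$ at which no circuit of size $p'(n)$ agrees with $h$ on more than a fraction $\frac12+\frac1{2n}$ of $\{0,1\}^n$.

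If $f$ has size $p(n)$, each indicator $\varphi$ in (5), and its complement, has size at most $p'(n)$ for a suitable $p'$. At the sizes just described, both $|\mathbb E(-1)^h|$ and $|\mathbb E(-1)^{h+\varphi}|$ are at most $1/n$. Since $\varphi=(1-(-1)^\varphi)/2$, it is uncorrelated. Thus $f$ is blind, and Lemma 4 gives (b).

If (a) fails, the true value of a position in any short game is computed by polynomial-size circuits. With this evaluation function, minimax search is perfect at every depth. ∎

So far, the search learns about a tip only through its value. We now remove this restriction. A *frontier procedure of depth $d$* is a polynomial-size circuit family that is given the shape of the search tree and all the positions at depth $d$, and chooses a move. By a one-way function we mean one that is secure against polynomial-size circuits.

**THEOREM 3.** The following are equivalent.

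(a) One-way functions exist.

(b) For every $\varepsilon\in(0,1)$ there is a short $\varepsilon$-predictable game in which every frontier procedure of depth $1\le d=O(\log n)$ satisfies (1) for some sequence $\zeta_n\to0$.

(c) There are a $\frac18$-predictable game and a constant $d\ge1$ such that every frontier procedure of depth $d$ is correct with probability at most $2/3$ for all large $n$.

In (b), the first $n$ levels can be taken to be exactly those of $T(1,1)$, up to the order of moves, for all but a fraction $2^{-n}$ of the deals.

*Proof.* Assume (a). Then pseudorandom generators of any polynomial stretch exist [12]. Let $R$ be one from $n$ bits to $3n$ bits, and take $\eta$ as before. The deal includes a uniform string $x$ of $3n$ bits. Except with probability $2^{-n}$, $x$ is not a sum of two outputs of $R$. Call such a deal *good*.

A position is $(t,x,z,y,g)$, where $z$ is an $n$-bit seed, $y$ has $3n$ bits, and $g$ is a bit. Its *mark* is $g$ if $y$ is an output of $R$, and $1-g$ otherwise. A *fresh pair* is

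$$(y,g)=(R(u)+ax,\ 1-a),$$

where $u$ is uniform and $a$ is a bit equal to 1 with probability $\eta$. On a good deal, a fresh pair has mark 1. The starting position has a uniform seed and a fresh pair.

For $t<n$, a generator expands $z$ into two seeds $z_1,z_2$, an order bit, and the coins for a fresh pair $(y',g')$. The moves, in the chosen order, lead to

$$(t+1,x,z_1,y,1-g)\qquad\text{and}\qquad(t+1,x,z_2,y',g').$$

At level $n$ a short endgame begins, which is won exactly when the mark is 1 (F1). On a good deal the marks are therefore the true values, and the first $n$ levels are those of $T(1,1)$.

Let $f_0$ guess that the mark is $g$. On a good deal it errs exactly when the bit $a$ used to make $y$ was 1. Replace the at most $n$ expansions along a random path by uniform strings, from the top down. This shows that its error rate on each level is at most $\eta+o(1)$, uniformly in the level. So the game is $\varepsilon$-predictable.

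Now let $d=O(\log n)$, and consider the probability that a frontier procedure picks the child that keeps the root's $y$. On a good deal this is the correct move. Replace all the expansions above depth $d$ by uniform strings, from the top down. There are polynomially many, and their seeds are not shown to the procedure, so the probability changes by $o(1)$. The $2^d$ tips now come from independent fresh pairs, since each pair is passed down to exactly one tip. Next replace each $R(u)$ by a uniform string, again at a total cost of $o(1)$.

The strings $x,z,y$ at the tips are now independent of the order bits and of the bits $g$. The bits $g$ are the values in a randomly ordered $T(1,1)$, each flipped independently with probability $\eta$. Lemma 1, with $Z_0=2\sqrt{\eta(1-\eta)}\ge\eta$, gives (1) as in Lemma 4. This proves (b).

Taking $\varepsilon=1/8$ and a large constant $d$ shows that (b) implies (c).

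Finally, suppose (a) fails. Fix a $\frac18$-predictable game and a depth $d$, and let $\Phi(\omega)$ be the frontier produced by the deal $\omega$. By the theorem of Impagliazzo and Luby [15], in the absence of one-way functions every polynomial-time function can be inverted in distribution. In particular, there is a randomized polynomial-size circuit family $A$ such that, for infinitely many $n$, the pairs

$$(\omega,\Phi(\omega))\qquad\text{and}\qquad(A(\Phi(\omega)),\Phi(\omega))$$

have distributions within $1/20$ of each other.

Given a frontier, apply $A$ and make the move that a depth 1 search with $f_0$ would make on the resulting deal. The frontier determines which moves are correct. So at these sizes the procedure succeeds with probability at least $3/4-1/20-o(1)>2/3$. Fixing the best coins makes it deterministic. Hence (c) fails. ∎

## DISCUSSION

Random errors are not needed for pathology. In Theorem 1, limits on computation force every feasible evaluation function of fixed range to lose information, and the tree magnifies the loss. Theorem 3 shows that, if one-way functions exist, Nau's model with independent errors describes everything an efficient program can learn from the search frontier of a suitable game.

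Two features of the setting are essential. First, the search decides from its tips. A program that also consults shallow evaluations can always ignore the deep ones, and in these games it should. Second, positions must forget their history, or at least conceal it. If the ancestors of a position could be computed from it, an evaluation function could report the value of $f_0$ at the ancestor on level 1, and deep search would reproduce shallow search.

The games are artificial, and the results are asymptotic. The term $\zeta_n$ in Theorems 1 and 2 decreases very slowly. In those theorems accuracy is measured by counting nodes, as in [19], and the hard positions remain rare because they do not branch. The game of Theorem 3 is fully binary on its first $n$ levels, so its accuracy also holds along random play. Nothing here shows that chess or any other commonly played game is pathological.

Two questions remain. One is whether case (i) of Theorem 1 extends to evaluation functions with $n$-bit values. The other is whether a generalized form of some familiar game forgets enough of its history to be pathological for every feasible evaluation function.

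## REFERENCES

1. B. Abramson, "A cure for pathological behavior in games that use minimax," Uncertainty in Artificial Intelligence, 1985; arXiv:1304.3444.

2. N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost k-wise independent random variables," Random Structures and Algorithms, vol. 3, 1992.

3. I. Althöfer, "Root evaluation errors: how they arise and propagate," ICCA Journal, vol. 11, 1988.

4. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," J. ACM, vol. 45, 1998.

5. L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," Computational Complexity, vol. 1, 1991.

6. D.F. Beal, "An analysis of minimax," Advances in Computer Chess 2, 1980.

7. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," SIAM J. Computing, vol. 36, 2006.

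8. G. Bodwin and O. Grossman, "Strategy-stealing is non-constructive," Innovations in Theoretical Computer Science, 2020; arXiv:1911.06907.

9. A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer, "Alternation," J. ACM, vol. 28, 1981.

10. O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," J. ACM, vol. 33, 1986.

11. J. Håstad, "Some optimal inapproximability results," J. ACM, vol. 48, 2001.

12. J. Håstad, R. Impagliazzo, L.A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," SIAM J. Computing, vol. 28, 1999.

13. J. Håstad and S. Khot, "Query efficient PCPs with perfect completeness," Theory of Computing, vol. 1, 2005.

14. T. Holenstein, "Parallel repetition: simplifications and the no-signaling case," ACM Symposium on Theory of Computing, 2007; arXiv:cs/0607139.

15. R. Impagliazzo and M. Luby, "One-way functions are essential for complexity based cryptography," IEEE Symposium on Foundations of Computer Science, 1989.

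16. R. Impagliazzo, N. Nisan, and A. Wigderson, "Pseudorandomness for network algorithms," ACM Symposium on Theory of Computing, 1994.

17. J. Justesen, "A class of constructive asymptotically good algebraic codes," IEEE Trans. Information Theory, vol. 18, 1972.

18. M. Naor, "Bit commitment using pseudorandomness," J. Cryptology, vol. 4, 1991.

19. D.S. Nau, "Preliminary results regarding quality of play versus depth of search in game playing," Duke University, 1979.

20. D.S. Nau, "An investigation of the causes of pathology in games," Artificial Intelligence, vol. 19, 1982.

21. D.S. Nau, "Decision quality as a function of search depth on game trees," J. ACM, vol. 30, 1983.

22. D.S. Nau, "Pathology on game trees revisited, and an alternative to minimaxing," Artificial Intelligence, vol. 21, 1983.

23. D.S. Nau, M. Luštrek, A. Parker, I. Bratko, and M. Gams, "When is it better not to look ahead?" Artificial Intelligence, vol. 174, 2010.

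24. K.P.N. Nguyen and R. Ramanujan, "Lookahead pathology in Monte-Carlo tree search," International Conference on Automated Planning and Scheduling, 2024; arXiv:2212.05208.

25. J. Pearl, "On the nature of pathology in game searching," Artificial Intelligence, vol. 20, 1983.

26. R. Raz, "A parallel repetition theorem," SIAM J. Computing, vol. 27, 1998.

27. A. Shamir, "IP = PSPACE," J. ACM, vol. 39, 1992.

28. M. Sudan, L. Trevisan, and S. Vadhan, "Pseudorandom generators without the XOR lemma," J. Computer and System Sciences, vol. 62, 2001.

29. L. Trevisan and S. Vadhan, "Pseudorandomness and average-case complexity via uniform reductions," Computational Complexity, vol. 16, 2007.
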